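# Two sharp $L^p$ thresholds for mode-dispersion kernels of natural exponential type

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mode-dispersion principle turns a parametric family of densities into an associated kernel by placing the mode at the target and using a dispersion parameter as the bandwidth. We determine when it is universally valid for the types $\exp\{a\cdot u-b\phi(u)\}$, where $\phi$ is any differentiable strictly convex function on any open convex subset of $\mathbb R^d$. Let $d\ge2$ and $1\le p<\infty$. If the dispersion $1/b$ is the same at all targets and tends to zero, the bias vanishes in $L^p$, for every such type and every density in $L^p$, if and only if $p>2d/(d+1)$. If the dispersion may depend arbitrarily on the target, the condition becomes $p>d$. Above these thresholds, the smoothing operators have bounds depending only on $d$ and $p$, and a variance condition gives consistency. At and below them, the risk can tend to infinity. Thus a common dispersion always makes the integrated squared bias vanish for a square integrable density, whereas a local one is guaranteed to do so only in dimension one.

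**Key words:** associated kernel; Bregman divergence; dispersion parameter; edge effect; maximal inequality.

**AMS 2020 Mathematics Subject Classification:** Primary 62G07; Secondary 42B25, 52A41.

**Résumé.** Nous étudions les noyaux mode-dispersion de type $\exp\{a\cdot u-b\phi(u)\}$, où $\phi$ est différentiable et strictement convexe sur un ouvert convexe de $\mathbb R^d$, $d\ge2$. Pour $1\le p<\infty$ et une dispersion commune tendant vers zéro, le biais tend vers zéro dans $L^p$, pour tout type de cette forme et toute densité de $L^p$, si et seulement si $p>2d/(d+1)$. Lorsque la dispersion peut dépendre arbitrairement de la cible, la condition devient $p>d$.

## 1. Introduction

Consider independent observations $X_1,\dots,X_n$ from an unknown density $f$ on a known set $\mathbb T\subseteq\mathbb R^d$. An associated kernel estimator of $f$ has the form

$$\widehat f_n(x)=\frac1n\sum_{i=1}^nK_{x,h}(X_i),\qquad x\in\mathbb T,\tag{1}$$

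where $K_{x,h}$ is a density that concentrates at $x$ as $h\to0$. The beta and gamma kernels of Chen (1999, 2000) are the standard examples. Libengué Dobélé-Kpoka and Kokonendji (2017) proposed a general recipe: take a unimodal parametric family, called the *type*, and select the member with mode $x$ and dispersion $h$. They left the choice of the dispersion parameter free, observed that the total mass $\Lambda_n=\int_{\mathbb T}\widehat f_n$ need not be one, and asked for an extension to multivariate supports.

A general recipe calls for a general guarantee. For a convolution kernel, Young's inequality implies that the bias tends to zero in $L^p$ for every $f\in L^p$, $p<\infty$. This fact underlies universal consistency theorems such as that of Devroye (1983). For associated kernels, consistency has been studied type by type; see Bouezmarni and Rolin (2003) and Bouezmarni and Scaillet (2005). The $L^p$ theory of Bertin and Klutchnikoff (2011), Bertin *et al.* (2023) and Ouimet (2026) concerns the beta, Dirichlet and gamma kernels and Hölder densities. General multivariate treatments, such as Kokonendji and Somé (2018), rest on Taylor expansions of a smooth $f$.

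Our purpose is to give such a guarantee, with its exact range, for all natural exponential types on open convex supports. Put

$$p_d=\frac{2d}{d+1}.$$

We prove that the bias vanishes in $L^p$, for every $f\in L^p$, in two situations:

- the dispersion is common to all targets and $p_d<p<\infty$;
- the dispersion depends arbitrarily on the target and $d<p<\infty$.

For $d\ge2$ both ranges are sharp, including the exclusion of the endpoints. Since $p_d<2\le d$, the mean integrated squared error (MISE) lies between the two thresholds. The choice of the dispersion parameter can therefore decide whether the estimator is consistent. This is invisible on the line, where both thresholds equal one and the positive results follow from the Hardy–Littlewood maximal theorem.

The proofs rest on two inequalities for Lebesgue averages over the sections of an arbitrary convex function. Maximal theorems for sections are known under a doubling condition on the Monge–Ampère measure (Caffarelli and Gutiérrez, 1996) and, up to the boundary, under assumptions that include a pinched Hessian determinant (Le and Nguyen, 2013). Averages over balls of a fixed radius are bounded on every $L^p$ in geometrically doubling metric spaces (Aldaz, 2017). No such structure is available here. To our knowledge, the exponents $p_d$ and $d$ are new in this setting.

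Section 2 constructs the kernels. Section 3 proves the two averaging inequalities, and Section 4 applies them to the estimator (1). Section 5 shows that the thresholds cannot be lowered. Section 6 closes with some remarks.

## 2. Associated kernels of natural exponential type

From now on $\mathbb T$ is a nonempty open convex subset of $\mathbb R^d$. We write $|E|$ for Lebesgue measure, $\|\cdot\|_p$ for the norm of $L^p(\mathbb T)$, and $\langle g\rangle_E=|E|^{-1}\int_Eg$.

### 2.1. Definitions and construction

**Definition 1.** Let $\phi:\mathbb T\to\mathbb R$ be differentiable. The *natural exponential type* generated by $\phi$ consists of the densities on $\mathbb T$ proportional to $\exp\{a\cdot u-b\phi(u)\}$, with $a\in\mathbb R^d$ and $b>0$.

As in the dispersion models of Jørgensen (1997), we call $1/b$ the dispersion. We use the familiar description of exponential families by the Bregman divergence

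$$D_\phi(u,x)=\phi(u)-\phi(x)-\nabla\phi(x)\cdot(u-x);$$

see Banerjee *et al.* (2005).

**Proposition 1.** *The type has a member with unique mode $x$ and dispersion $h$, for all $x\in\mathbb T$ and $h>0$, if and only if $\phi$ is strictly convex. This member is*

$$K_{x,h}(u)=\frac{\exp\{-D_\phi(u,x)/h\}}{\int_{\mathbb T}\exp\{-D_\phi(v,x)/h\}\,dv},\qquad u\in\mathbb T,\tag{2}$$

*and $\int|u-x|^2K_{x,h}(u)\,du\to0$ as $h\to0$.*

**Proof.** The point $x$ is the unique maximizer of $a\cdot u-b\phi(u)$ exactly when $a=b\nabla\phi(x)$ and $D_\phi(u,x)>0$ for $u\ne x$. The latter property, for all $x$, is strict convexity.

Assume it, and take a small $r>0$. By convexity there is $c>0$ such that $D_\phi(u,x)\ge c|u-x|$ for $|u-x|\ge r$. So the denominator of (2) is finite. It is at least of order $h^d$ as $h\to0$, because $D_\phi(u,x)\le|u-x|$ near $x$. The upper limit of the second moment is therefore at most $r^2$. ■

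We call a differentiable strictly convex $\phi$ a *potential*. By Proposition 1, convexity is exactly what the mode-dispersion principle requires of these types, and (2) is an associated kernel.

**Remark 1.** Another dispersion parameter, such as a scale or a variance, leaves the mode equation unchanged. It leads to the kernel $K_{x,h(x)}$ for some function $h:\mathbb T\to(0,\infty)$. We thus allow $h$ in (1) to be a constant or a measurable function, and in both cases we write

$$\mathcal K_hg(x)=\int_{\mathbb T}K_{x,h(x)}(u)g(u)\,du.$$

Then $\mathbb E\widehat f_n=\mathcal K_hf$ and $\mathbb E\Lambda_n=\|\mathcal K_hf\|_1$.

### 2.2. Examples

The potential $|u|^2/2$ gives the Gaussian kernel, truncated to $\mathbb T$. The potential $\sqrt{1+|u|^2}$ gives the multivariate hyperbolic type. The potential $-\log\det u$ gives the Wishart type on positive definite matrices.

On $(0,\infty)$, the potential $-\log u$ gives the gamma type $K_{x,h}(u)\propto u^{1/h}e^{-u/(xh)}$. The kernel of Chen (2000) with bandwidth $h_0$ corresponds to $h(x)=h_0/x$. Both situations in Remark 1 thus occur in practice.

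## 3. Averages over sections

In this section $\mathbb T$ is bounded and $\phi$ is any bounded convex function on $\mathbb T$. The constants $c,C>0$ depend only on $d$ and on the exponents $p$ and $\alpha$. The functions $g$ are nonnegative.

### 3.1. Sections and depth

For $u\in\mathbb T$ and $y\in\mathbb R^d$, set

$$R(u,y)=\phi(u)-u\cdot y-\inf_{v\in\mathbb T}\{\phi(v)-v\cdot y\}.$$

This function is nonnegative, continuous and convex in each variable. It vanishes when $y$ is a subgradient of $\phi$ at $u$. Direct calculation gives

$$R(u',y)+R(u,y')-R(u,y)-R(u',y')=(u'-u)\cdot(y'-y),\tag{3}$$

$$R(u,y+\xi)=\sup_{v\in\mathbb T}\{R(u,y)-R(v,y)+\xi\cdot(v-u)\}.\tag{4}$$

The *section* and the *dual section* of height $t>0$ are

$$S_y(t)=\{u\in\mathbb T:R(u,y)<t\},\qquad Q_u(t)=\{y\in\mathbb R^d:R(u,y)<t\}.$$

Both are nonempty, open and convex. Both are bounded; for $Q_u(t)$ this follows from (4), since $u$ is an interior point.

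Let $\lambda\ge1$. A compact subset of $S_y(\lambda t)$ is sent into $S_y(t)$ by the homothety of ratio $1/\lambda$ centred at a point where $R(\cdot,y)$ is small enough. Hence

$$|S_y(\lambda t)|\le\lambda^d|S_y(t)|,\qquad S_y(\lambda t)-S_y(\lambda t)\subseteq\lambda\{S_y(t)-S_y(t)\}.\tag{5}$$

**Definition 2.** The *depth* of a point $u$ in a bounded open convex set $S$ is

$$\delta(u,S)=\sup\{\varepsilon>0:u+\varepsilon(S-S)\subseteq S\}=\inf_\ell\frac{\ell(u)}{\sup_S\ell},$$

where $\ell$ runs over the affine functions that are positive on $S$.

Both expressions equal the infimum, over the supporting hyperplanes of $S$, of the distance from $u$ to the hyperplane divided by the width of $S$ in the normal direction. The depth is concave in $u$ and takes values in $(0,1/2]$.

We shall use John's theorem: $S$ contains an ellipsoid whose concentric dilate by the factor $d$ contains $S$. The centre $o$ of this ellipsoid has depth at least $1/(2d)$. By concavity, the depth is at least $s/(2d)$ on $o+(1-s)(S-o)$. It follows that

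$$|\{u\in S:\delta(u,S)\le\varepsilon\}|\le C\varepsilon|S|.\tag{6}$$

Next write $u=(u_1,u')$. Let $S'$ be the projection of $S$ on the last $d-1$ coordinates, and let $I$ be the fibre of $S$ above $u'$. Then

$$\delta(u,S)\ge\delta(u_1,I)\,\delta(u',S').\tag{7}$$

Indeed, let $\ell$ be affine and positive on $S$, and let $\bar\ell(v')$ be its supremum on the fibre above $v'$. The function $\bar\ell$ is positive and concave, so it has a positive affine majorant on $S'$ that touches it at $u'$. Thus $\bar\ell(u')\ge\delta(u',S')\sup_S\ell$. Moreover $\ell(u)\ge\delta(u_1,I)\bar\ell(u')$, which proves (7).

### 3.2. Sections of a common height

The first lemma is the main step. It extends a weighted Hardy inequality to every convex function in every dimension. The use of successive fibres is in the spirit of Knothe (1957). Other boundary-weighted inequalities on convex sets are studied by Bampouras and Perfekt (2026).

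**Lemma 1.** *For $0\le\alpha<1/2$, the operator*

$$Tg(y)=\int_{S_y(1)}\delta(u,S_y(3))^{-\alpha}g(u)\,du$$

*has norm at most $C$ from $L^2(\mathbb T)$ to $L^2(\mathbb R^d)$.*

**Proof.** *First step: dimension one.* We bound the operator with kernel

$$k(u,y)=\mathbb 1_{\{R(u,y)<1\}}\,\delta(u,S_y(2))^{-\alpha}.\tag{8}$$

Put $l(y)=|S_y(2)|$ and $l^*(u)=|Q_u(2)|$. When $R(u,y)<1$, write

$$S_y(2)=(u-l_-,u+l_+),\qquad Q_u(2)=(y-l^*_-,y+l^*_+).$$

We claim that

$$1\le l_+l^*_+\le4,\qquad1\le l_-l^*_-\le4.\tag{9}$$

The upper bounds follow from (3). For the lower bound take $\xi=1/l_+$ in (4). If $v<u+l_+$, the expression in braces is at most $R(u,y)+1$. If $v\ge u+l_+$ belongs to $\mathbb T$, then $R(u+l_+,y)\ge2$, and convexity gives $R(v,y)-R(u,y)\ge(v-u)/l_+$. The expression is then nonpositive. So $R(u,y+\xi)<2$ and $l^*_+\ge1/l_+$. The other side is symmetric.

By (9), we have $k\le(ll^*)^\alpha$, $l^*\le8/\min(l_-,l_+)$ and $l\le8/\min(l^*_-,l^*_+)$. Since $\beta=\alpha+1/2<1$, we obtain

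$$\int k(u,y)\,l^*(u)^{1/2}du\le l(y)^{-1/2}\int_{S_y(2)}\Big\{\frac{8\,l(y)}{\operatorname{dist}(u,\partial S_y(2))}\Big\}^{\beta}du\le C\,l(y)^{1/2}.$$

In the same way, $\int k(u,y)\,l(y)^{1/2}dy\le C\,l^*(u)^{1/2}$. Schur's test shows that (8) defines an operator of norm at most $C$.

*Second step: factorization.* For $0\le j\le d$, define

$$\phi_j(y_1,\dots,y_j,u_{j+1},\dots,u_d)=\inf\Big\{\phi(u)-\sum_{i\le j}u_iy_i\Big\},$$

the infimum being over the $u_1,\dots,u_j$ for which $u\in\mathbb T$. Put $R_j=\phi_{j-1}-u_jy_j-\phi_j$. Then $R_j\ge0$ and $R=R_1+\dots+R_d$. The function $R_j$ depends only on $(y_1,\dots,y_j,u_j,\dots,u_d)$.

Freeze $y_1,\dots,y_{j-1}$ and $u_{j+1},\dots,u_d$. Then $u_j\mapsto\phi_{j-1}$ is a bounded convex function on a bounded open interval, and $R_j$ is its one-dimensional function $R$. Let $k_j$ be the corresponding kernel (8), and let $T_j$ denote integration against $k_j$ in the variable $u_j$. Thus $T_j$ replaces the variable $u_j$ by $y_j$. By the first step and Fubini's theorem, it has norm at most $C$ between the $L^2$ spaces in $d$ variables.

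Suppose that $R(u,y)<1$, so that every $R_j<1$. The projection of $S_y(3)$ on the coordinates $j,\dots,d$ is $\{R_j+\dots+R_d<3\}$. Its fibre above $(u_{j+1},\dots,u_d)$ is the interval $\{R_j<t\}$, where $t=3-\sum_{i>j}R_i\in(2,3]$. This interval contains $I_j=\{R_j<2\}$ and, by (5), is at most $3/2$ times as long. Iterating (7), we get

$$\delta(u,S_y(3))\ge(2/3)^d\prod_{j=1}^d\delta(u_j,I_j).$$

The kernel of $T$ is therefore at most $C\prod_jk_j$. Integrating successively in $u_1,\dots,u_d$ gives $Tg\le C\,T_d\cdots T_1g$, and the lemma follows. ■

Now fix a measurable map $x\mapsto y_x$ such that $x\in S_{y_x}(1)$ for all $x\in\mathbb T$. Write $S^x=S_{y_x}(1)$ and $\widetilde S^x=S_{y_x}(13)$. For $\varepsilon\in\{1/2,1/4,\dots\}$, put

$$A_\varepsilon g(x)=\frac1{|S^x|}\int_{S^x}g(u)\,\mathbb 1_{\{\varepsilon/2<\delta(u,\widetilde S^x)\le\varepsilon\}}\,du.$$

Then $\sum_\varepsilon A_\varepsilon g(x)=\langle g\rangle_{S^x}$. We shall use the following consequence of (5), valid for $L\ge1$ and measurable $G\subseteq\mathbb T$:

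$$G\subseteq S_{y_x}(L)\ \text{ for all }x\in G\quad\Longrightarrow\quad\int_G\frac{dx}{|S^x|}\le L^d.\tag{10}$$

**Lemma 2.** *For $0\le\alpha<1/2$, one has $\|A_\varepsilon g\|_2\le C\varepsilon^\alpha\|g\|_2$.*

**Proof.** Let $P_x$ be the set of all $y_x+\xi$ such that $|\xi\cdot w|\le1/2$ for every $w\in S^x-S^x$. John's theorem gives $|P_x|\,|S^x|\ge c$. For such a $\xi$ and all $u,v\in\mathbb T$, (5) yields

$$|\xi\cdot(v-u)|\le\tfrac12\max\{1,R(u,y_x),R(v,y_x)\}.$$

We insert this in (4), letting $R(v,y_x)\to0$ for the lower bound. For $y\in P_x$ we find

$$\tfrac12R(u,y_x)-\tfrac12\le R(u,y)\le\tfrac32R(u,y_x)+\tfrac12,$$

and hence

$$S^x\subseteq S_y(2)\subseteq S_y(6)\subseteq\widetilde S^x.\tag{11}$$

By (5) and (11), $\widetilde S^x-\widetilde S^x\subseteq13\{S_y(6)-S_y(6)\}$. Therefore $\delta(u,S_y(6))\le13\,\delta(u,\widetilde S^x)$ for $u\in S^x$.

Let $T'$ be the operator of Lemma 1 with the heights $1,3$ replaced by $2,6$. Its norm is at most $C$, by that lemma applied to $\phi/2$. We have shown that $A_\varepsilon g(x)\le C\varepsilon^\alpha|S^x|^{-1}T'g(y)$ for every $y\in P_x$. Squaring and averaging over $P_x$ gives

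$$\{A_\varepsilon g(x)\}^2\le\frac{C\varepsilon^{2\alpha}}{|S^x|}\int_{P_x}\{T'g(y)\}^2dy.$$

For fixed $y$, the set $G=\{x:y\in P_x\}$ lies in $S_y(2)$, and thus in $\widetilde S^x$ for each $x\in G$. So (10) applies with $L=13$. Integration in $x$ and Fubini's theorem finish the proof. ■

The next proof borrows from Dudley (1974) the device of covering the boundary of an outer parallel body.

**Lemma 3.** *One has $\|A_\varepsilon g\|_1\le C\varepsilon^{-(d-1)/2}\log(2/\varepsilon)\,\|g\|_1$.*

**Proof.** Fix $u\in\mathbb T$ and let $E=\{x:u\in S^x,\ \delta(u,\widetilde S^x)>\varepsilon/2\}$. It suffices to bound $\int_E|S^x|^{-1}dx$. This integral is unchanged by a linear change of coordinates on $\mathbb T$, with the dual change in $y$. We may thus assume that $Q=Q_u(1)$ contains a unit ball and has diameter at most $2d$. Note that $y_x\in Q$ for $x\in E$.

For $x\in E$, the two points $u\pm\frac\varepsilon2(x-u)$ belong to $\widetilde S^x$. By (3), $\frac\varepsilon2|(x-u)\cdot(y-y_x)|\le14$ for all $y\in Q$. Hence $|x-u|\le28/\varepsilon$. Identity (3) also gives, for $x,x'\in E$ and $y\in Q$,

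$$(x-u)\cdot(y-y_x)\le2,\qquad R(x',y_x)\le2+(x'-u)\cdot(y_{x'}-y_x).\tag{12}$$

The second inequality shows that $E\cap\{|x-u|<1\}$ satisfies (10) with $L=3+2d$.

Split the rest of $E$ into the sets $E_\rho=E\cap\{\rho\le|x-u|<2\rho\}$, where $\rho=1,2,4,\dots$ and $\rho\le28/\varepsilon$. For $x\in E_\rho$, put

$$\omega_x=\frac{x-u}{|x-u|},\qquad z_x=y_x+\omega_x.$$

Let $Q^+$ be the convex body of points at distance at most one from $Q$. It contains $z_x$. By (12), $\omega_x\cdot z\le\omega_x\cdot z_x+2/\rho$ for all $z\in Q^+$. So $z_x$ is within $2/\rho$ of $\partial Q^+$.

The surface $\partial Q^+$ is the image of a sphere of radius $C$ under the nearest point projection, which is $1$-Lipschitz. It can therefore be covered by $C\rho^{(d-1)/2}$ balls of radius $\rho^{-1/2}$. Consequently $E_\rho$ splits into at most $C\rho^{(d-1)/2}$ measurable groups, in each of which $|z_{x'}-z_x|^2\le C/\rho$. Within a group,

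$$\begin{aligned}\omega_{x'}\cdot(y_{x'}-y_x)&=(\omega_{x'}-\omega_x)\cdot(y_{x'}-y_x)+\omega_x\cdot(y_{x'}-y_x)\\&\le\tfrac14|z_{x'}-z_x|^2+2/\rho\le C/\rho.\end{aligned}$$

Then (12) gives $R(x',y_x)\le C$. By (10), each group contributes at most $C$ to the integral. Summing over the groups and over $\rho$ proves the lemma. ■

**Proposition 2.** *Let $p_d<p<\infty$ and $t>0$. If $x\mapsto y_x$ is measurable and $x\in S_{y_x}(t)$ for all $x\in\mathbb T$, then*

$$\int_{\mathbb T}\langle g\rangle_{S_{y_x}(t)}^p\,dx\le C\|g\|_p^p.$$

**Proof.** Replacing $\phi$ by $\phi/t$, we may take $t=1$. Suppose first that $p\le2$, and put $\theta=2/p-1$. The condition $p>p_d$ means that $\theta<1/d$. By Lemmas 2 and 3 and the Riesz–Thorin theorem,

$$\|A_\varepsilon g\|_p\le C\varepsilon^{\alpha(1-\theta)-\theta(d-1)/2}\log(2/\varepsilon)\,\|g\|_p.$$

As $\alpha\uparrow1/2$, the exponent tends to $(1-d\theta)/2>0$. We fix an $\alpha$ that makes it positive and sum over $\varepsilon$. For $p>2$, use $\langle g\rangle^p\le\langle g^{p/2}\rangle^2$ and the case $p=2$. ■

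### 3.3. Sections of arbitrary heights

Here we combine the regions of Macbeath (1952), and their engulfing property (Ewald *et al.*, 1970), with the change of aperture of Fefferman and Stein (1972). We prove the properties that are needed.

**Proposition 3.** *Let $Mg(x)$ be the supremum of $\langle g\rangle_S$ over all sections $S$ containing $x$. If $d<p<\infty$, then $\|Mg\|_p\le C\|g\|_p$.*

**Proof.** *First step: a covering property.* Consider the symmetric open convex sets

$$W(u,t)=\{w:u\pm w\in\mathbb T,\ \phi(u+w)+\phi(u-w)-2\phi(u)<t\}.$$

The second difference is unchanged when $\phi$ is replaced by $R(\cdot,y)$. Since $R\ge0$, we have, for $L\ge1$,

$$u\in S_y(t),\ w\in W(u,t)\ \Longrightarrow\ u\pm w\in S_y(3t),\tag{13}$$

$$u\pm w\in S_y(Lt)\ \Longrightarrow\ w\in2L\,W(u,t).\tag{14}$$

Let $z=u+e/2$ with $e\in W(u,t)$. Choose $y$ with $R(u,y)=0$, so that $u+W(u,t)\subseteq S_y(t)$.

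- If $w\in W(u,t)$, then $z\pm w/2\in S_y(t)$. By (14), $W(u,t)\subseteq4W(z,t)$.
- If $w\in W(z,t)$, then (13) shows that $u\pm\frac23w=\frac23(z\pm w)+\frac13(u-e)$ lies in $S_y(3t)$. By (14), $W(z,t)\subseteq9W(u,t)$.

Call $B=u+\frac12W(u,t)$ a *cell* of height $t$, and write $\lambda B$ for its dilate about $u$. If $B$ meets a cell $B'$ with centre $u'$ and height $t'\le t$, the two inclusions give $W(u',t')\subseteq36W(u,t)$. It follows that $\lambda B'\subseteq73\lambda B$ for $\lambda\ge1$. It also follows that $u'\in B$ if $\frac1{37}B$ meets $\frac1{37}B'$.

For $\lambda\ge1$, define $M_\lambda g(x)=\sup\{\langle g\rangle_B:B\text{ a cell},\ x\in\lambda B\}$. A compact subset of the open set $\{M_\lambda g>s\}$ is covered by finitely many $\lambda B$ with $\langle g\rangle_B>s$. Selecting disjoint cells in order of decreasing height gives $|\{M_\lambda g>s\}|\le(73\lambda)^d\|g\|_1/s$. By Marcinkiewicz interpolation with the bound $1$ on $L^\infty$,

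$$\|M_\lambda g\|_p\le C\lambda^{d/p}\|g\|_p.\tag{15}$$

*Second step: decomposition by depth.* Let $x\in S=S_y(t)$ and $\widetilde S=S_y(13t)$. For dyadic $\varepsilon\le1/2$, put

$$E_\varepsilon=\{u\in S:\varepsilon/2<\delta(u,\widetilde S)\le\varepsilon\}.$$

Among the cells of height $t$ centred in $E_\varepsilon$, take a maximal family $(B_i)$ for which the sets $\frac1{37}B_i$ are disjoint. It is countable and covers $E_\varepsilon$. Denote the centres by $u_i$.

By (13), $B_i\subseteq\widetilde S$. An affine function $\ell$ that is positive on $\widetilde S$ is at most $2\ell(u_i)$ on $B_i$, by symmetry. So all points of $B_i$ have depth at most $2\varepsilon$ in $\widetilde S$. By (5) and (6), $\sum_i|B_i|\le C\varepsilon|S|$.

Furthermore $u_i\pm\frac\varepsilon2(x-u_i)\in\widetilde S$, so (14) gives $x\in(104/\varepsilon)B_i$. Hence

$$\int_{E_\varepsilon}g\le\sum_i|B_i|\langle g\rangle_{B_i}\le C\varepsilon|S|\,M_{104/\varepsilon}g(x).$$

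Thus $Mg\le C\sum_\varepsilon\varepsilon M_{104/\varepsilon}g$. By (15), $\|Mg\|_p\le C\sum_\varepsilon\varepsilon^{1-d/p}\|g\|_p$, and the series converges for $p>d$. ■

## 4. Associated kernel density estimators

### 4.1. Stability and consistency

We return to a general open convex $\mathbb T$, bounded or not.

**Theorem 1.** *Let $d\ge1$, let $\phi$ be any potential on $\mathbb T$, and let $g\in L^p(\mathbb T)$. Below, $C$ depends only on $d$ and $p$.*

(i) *If $2d/(d+1)<p<\infty$, then $\|\mathcal K_hg\|_p\le C\|g\|_p$ for every constant $h>0$. Moreover $\|\mathcal K_hg-g\|_p\to0$ as $h\to0$.*

(ii) *If $d<p<\infty$, then $\|\sup_{h>0}|\mathcal K_hg|\,\|_p\le C\|g\|_p$. Moreover $\mathcal K_{h_n}g\to g$, almost everywhere and in $L^p$, whenever the measurable functions $h_n$ tend to zero pointwise.*

**Proof.** For the inequalities we may take $g\ge0$. We prove them for any members $K_x$ of the type, chosen measurably, such that

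$$K_x(x)\ge e^{-\lambda}\sup_uK_x(u),\tag{16}$$

with constants depending also on $\lambda\ge0$. In (i) these members have a common dispersion. The kernel (2) corresponds to $\lambda=0$.

Suppose first that $\mathbb T$ and $\phi$ are bounded. A member with dispersion $h$ has the form $K_x=e^{-R(\cdot,y)/h}/Z$. With $L=\lambda+1$, condition (16) gives $x\in S_y(Lh)$. By (5), $Z\ge e^{-L}k^{-d}|S_y(kLh)|$ for all $k\ge1$. Since $e^{-R(\cdot,y)/h}\le\sum_{k\ge1}e^{-(k-1)L}\mathbb 1_{S_y(kLh)}$, we obtain

$$\int K_xg\le\sum_{k\ge1}k^de^{-(k-2)L}\langle g\rangle_{S_y(kLh)}.$$

Propositions 2 and 3 now give the two inequalities.

In general, exhaust $\mathbb T$ by increasing open convex sets $\mathbb T_j$ with compact closure in $\mathbb T$. For $x\in\mathbb T_j$, restrict $K_x$ to $\mathbb T_j$ and renormalize it. The new kernel satisfies (16) and dominates $K_x\mathbb 1_{\mathbb T_j}$. The constants do not depend on $j$, so monotone convergence proves the inequalities on $\mathbb T$.

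If $g$ is continuous with compact support, Proposition 1 gives $\mathcal K_hg\to g$ pointwise. For $p>d$, density and the maximal inequality extend this to almost everywhere convergence for all $g\in L^p$. Dominated convergence completes the proof of (ii).

For (i), choose $p_d<p'<p<p''<\infty$ with $p''>d$. If $g$ is continuous with compact support, $\mathcal K_hg-g$ is bounded in $L^{p'}$ and tends to zero in $L^{p''}$. By Hölder's inequality it tends to zero in $L^p$. Density and the uniform bound give the general case. ■

**Corollary 1.** *Let $f\in L^p(\mathbb T)$, and let $\widehat f_n$ be given by (1) and (2) with $h=h_n$. Assume one of the following:*

(a) *$p_d<p<\infty$, and the $h_n$ are constants tending to zero;*

(b) *$d<p<\infty$, and the $h_n$ are measurable functions tending to zero pointwise.*

*Put $V_n=\iint K_{x,h_n(x)}(u)^pf(u)\,du\,dx$.*

(i) *If $V_n=o(n^{p-1})$, then $\mathbb E\|\widehat f_n-f\|_p^p\to0$. For $p=2$ this condition is also necessary.*

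(ii) *If $\mathbb T$ is bounded, $\phi$ is Lipschitz and $n\inf_xh_n(x)^d\to\infty$, then $\mathbb E\|\widehat f_n-f\|_p^p\to0$ and $\mathbb E|\Lambda_n-1|\to0$.*

(iii) *In case (b), if $nh_n(x)^{d/2}\to\infty$ for every $x$, then $\mathbb E\{\widehat f_n(x)-f(x)\}^2\to0$ for almost every $x$.*

**Proof.** Theorem 1 deals with the bias in all three parts. Put $m_k(x)=\mathbb E\{K_{x,h_n(x)}(X_1)^k\}$.

(i) For independent centred variables $\xi_i$, the moment $\mathbb E|\sum\xi_i|^p$ is at most $C\sum\mathbb E|\xi_i|^p$ when $1\le p\le2$ (von Bahr and Esseen, 1965). When $p>2$, the same holds after adding the term $C(\sum\mathbb E\xi_i^2)^{p/2}$ (Rosenthal, 1970). Therefore

$$\mathbb E|\widehat f_n(x)-m_1(x)|^p\le C\big\{n^{1-p}m_p(x)+\mathbb 1_{\{p>2\}}(m_2(x)/n)^{p/2}\big\}.$$

The first term integrates to $n^{1-p}V_n$. For $p>2$, Hölder's inequality gives $(m_2/n)^{p/2}\le(m_1^p)^\theta(n^{1-p}m_p)^{1-\theta}$, where $\theta=(p-2)/(2p-2)$. The integral of the second term is thus at most $\|m_1\|_p^{p\theta}(n^{1-p}V_n)^{1-\theta}$, and $\|m_1\|_p$ is bounded by Theorem 1. For $p=2$, necessity holds because the integrated variance equals $(V_n-\|m_1\|_2^2)/n$.

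(ii) For $h\le1$, the function $D_\phi(\cdot,x)/h$ is bounded on $x+h(\mathbb T-x)$, uniformly in $x$ and $h$. The denominator of (2) increases with $h$. Hence $\kappa_n=\sup_{x,u}K_{x,h_n(x)}(u)$ is $O(1+\sup_xh_n(x)^{-d})=o(n)$. Now $V_n\le\kappa_n^{p-1}\|m_1\|_1$, and $\|m_1\|_1$ is bounded because $|\mathbb T|<\infty$. So (i) applies. Finally, $|\Lambda_n-1|\le\|\widehat f_n-f\|_1$.

(iii) A convex function has a second order Taylor expansion at almost every point (Alexandrov, 1939). At such a point $x$, we have $\sup_uK_{x,h}(u)=O(h^{-d/2})$ as $h\to0$. The variance of $\widehat f_n(x)$ is then $O\{m_1(x)/(nh_n(x)^{d/2})\}$. ■

### 4.2. Modified and extended beta kernels

**Remark 2.** The bias reduction of Libengué Dobélé-Kpoka and Kokonendji (2017) places the mean, rather than the mode, at interior targets. A log-concave density on $\mathbb R^d$ is, at its mean, at least $e^{-d}$ times its supremum (Fradelizi, 1997). So (16) holds with $\lambda=d$. The two inequalities of Theorem 1 therefore remain true when the kernel is centred at its mean on a measurable set of targets and at its mode elsewhere.

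The beta type is not of the form (2). It is obtained by exchanging the arguments of the divergence:

$$K^\dagger_{x,h}(u)=\frac{e^{-D_\phi(x,u)/h}}{Z^\dagger(x)},\qquad Z^\dagger(x)=\int_{\mathbb T}e^{-D_\phi(x,v)/h}dv.$$

The extended beta kernel on $(t_1,t_2)$ corresponds to

$$\phi(u)=\frac{(u-t_1)\log(u-t_1)+(t_2-u)\log(t_2-u)}{t_2-t_1},$$

and the negative entropy on the simplex gives the Dirichlet kernel. For comparison, we show that these kernels have no threshold when $h$ is constant.

**Proposition 4.** *Let $\phi$ be a potential and $h>0$ a constant such that $Z^\dagger$ is finite. Then $\int_{\mathbb T}K^\dagger_{x,h}(u)\,dx\le4^d$ for every $u\in\mathbb T$. Hence the corresponding estimator has total mass at most $4^d$, and its smoothing operator has norm at most $4^{d/p}$ on $L^p$ for all $p\ge1$.*

**Proof.** Put $G=D_\phi(\cdot,u)/h$. For $x,w\in\mathbb T$ and $v=(x+w)/2$,

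$$\frac{D_\phi(x,v)}h\le\frac{D_\phi(x,v)+D_\phi(w,v)}h=G(x)+G(w)-2G(v)\le G(x)+G(w)-G(v).$$

Let $U$ have the density $K_{u,h}$ of (2). The substitution $v=(x+w)/2$ and Jensen's inequality give

$$e^{G(x)}Z^\dagger(x)\ge2^{-d}\,\mathbb E\Big\{\frac1{K_{u,h}((x+U)/2)}\Big\}\ge\frac{2^{-d}}{\mathbb EK_{u,h}((x+U)/2)}.$$

So $K^\dagger_{x,h}(u)\le2^d\,\mathbb EK_{u,h}((x+U)/2)$, whose integral in $x$ is at most $4^d$. The $L^p$ bound follows from Jensen's inequality. ■

## 5. Sharpness of the two thresholds

Let $d\ge2$ and $m=d-1$. Both examples live on the pyramid

$$\mathbb T=\{(s,sz):0<s<1,\ z\in(0,1)^m\}.$$

The kernels of many different targets will overlap near its apex. This is the bush configuration familiar from the Kakeya problem; see Córdoba (1977).

**Theorem 2.** *Let $d\ge2$ and let $\mathbb T$ be this pyramid.*

(i) *For each $1\le p\le2d/(d+1)$, there are a real-analytic Lipschitz potential and a density $f\in L^p$ such that $\|\mathcal K_hf\|_p\to\infty$ as the constant $h$ tends to zero. Hence $\mathbb E\|\widehat f_n-f\|_p\to\infty$ for every sequence of constants $h_n\to0$.*

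(ii) *There are a $C^1$ Lipschitz potential, a density $f\in L^d$ and measurable functions $h_n$, with $\sup h_n\to0$ and $n\inf h_n^d\to\infty$, such that $\mathbb E\Lambda_n=\|\mathcal K_{h_n}f\|_1\to\infty$. Hence $\mathbb E\|\widehat f_n-f\|_p\to\infty$ for every $1\le p\le d$.*

**Proof.** The statements about the risk follow from the others, because $\mathbb T$ is bounded and $\mathbb E\|\widehat f_n-f\|_p\ge\|\mathcal K_{h_n}f\|_p-\|f\|_p$.

Let $\psi$ and $\chi$ be $C^1$ Lipschitz potentials on $(0,1)^m$ and $(0,1)$. Set $\phi(s,sz)=s\psi(z)+\chi(s)$. This function is $C^1$ and Lipschitz, and

$$D_\phi\big((s,sz'),(r,rz)\big)=sD_\psi(z',z)+D_\chi(s,r).$$

In particular, $\phi$ is a potential. We take densities $f(s,sz)=F(s)$, for which $\|f\|_p^p=\int_0^1F(s)^ps^{d-1}ds$. Put

$$J(z,\tau)=\int_{(0,1)^m}e^{-D_\psi(z',z)/\tau}dz'.$$

At the target $x=(r,rz)$ we then have

$$\mathcal K_hf(x)=\frac{\int_0^1F(s)\,e^{-D_\chi(s,r)/h}\,s^mJ(z,h/s)\,ds}{\int_0^1e^{-D_\chi(s,r)/h}\,s^mJ(z,h/s)\,ds}.\tag{17}$$

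Below, $c$ and $C$ may depend on the example, but not on $h$, $j$ or $x$.

*Proof of (i).* Take $\psi(z)=|z|^2$ and $\chi(s)=s^q$, with an integer $q\ge2$. Then $s^mJ(z,h/s)\le C(hs)^{m/2}$ for all $s$, and $s^mJ(z,h/s)\ge c(hs)^{m/2}$ for $s\ge h$.

Let $h<1$, $\rho=h^{1/q}$ and $r<\rho$. Since $D_\chi(s,r)=s^q+(q-1)r^q-qr^{q-1}s$, the ratio $D_\chi(s,r)/h$ is at most $q$ for $s<\rho$. It is at least $(s/\rho)^q-q(s/\rho)$ for all $s$. So (17) gives

$$\mathcal K_hf(x)\ge c\rho^{-(d+1)/2}\int_h^\rho F(s)s^{(d-1)/2}ds.$$

The targets with $r<\rho$ form a set of measure $\rho^d/d$. Therefore

$$\|\mathcal K_hf\|_p\ge c\rho^{d/p-(d+1)/2}\int_h^\rho F(s)s^{(d-1)/2}ds.\tag{18}$$

If $p<p_d$, take $F(s)\propto s^{-\nu}$ with $(d+1)/2<\nu<d/p$. Then $f\in L^p$. For small $h$, the right side of (18) is at least $c\,h^{\{d/p-(d+1)/2\}/q}\,h^{(d+1)/2-\nu}$. This tends to infinity if $q$ is large enough.

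If $p=p_d$, take $q=2$ and $F(s)\propto s^{-(d+1)/2}\{\log(e/s)\}^{-\nu}$ with $1/p<\nu<1$. Again $f\in L^p$. For small $h$, the right side of (18) is at least $c\{\log(1/h)\}^{1-\nu}$, which tends to infinity.

*Proof of (ii). First step: the function $\psi$.* Put $H(z,\tau)=\tau^{-m}J(z,\tau)$. A homothety centred at $z$ shows that $H$ is nonincreasing in $\tau$. We construct $\psi$ and a constant $c_0>0$ with the following property: for almost every $z$ and every $\varepsilon\in(0,1)$, there are arbitrarily small $\sigma$, taken from a fixed sequence, such that

$$H(z,\sigma/\varepsilon)\ge c_0H(z,\sigma).\tag{19}$$

Let $\eta_k=k^{-1/m}/5$. We define nested finite partitions of $[0,1]$ into intervals, each interval having a length $L$ and a positive mass $\mu$. We start with $[0,1]$, of mass one. At stage $k\ge1$, let $\tau_k$ be the smallest product $\mu L$ in the current partition, and perform two operations.

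1. Cut each interval into $\lfloor(\mu L/\tau_k)^{1/2}\rfloor$ parts of equal length and equal mass. The length and mass of each part then satisfy $\tau_k\le\mu L\le4\tau_k$.
2. Cut each part into five intervals of mass $\mu/5$. The three middle ones have length $\eta_kL$, and the two outer ones have equal lengths.

After stage $k$, the lengths are at most $2^{-k}$ and the masses at most $5^{-k}$. The masses therefore define a continuous, strictly increasing distribution function. Let $\gamma$ be a primitive of it, and put $\psi(z)=\sum_{i=1}^m\gamma(z_i)$.

Let $\Gamma_k$ be the union, over all parts at stage $k$, of the third of the five intervals. Suppose that $\zeta\in\Gamma_k$ lies in a part of length $L$ and mass $\mu$. Then $D_\gamma(\cdot,\zeta)\le\mu L\le4\tau_k$ on this part. Also $D_\gamma(\zeta',\zeta)\ge\frac\mu5(|\zeta'-\zeta|-2\eta_kL)$ for all $\zeta'$. Consequently

$$\int_0^1e^{-D_\gamma(\zeta',\zeta)/\tau_k}d\zeta'\ge e^{-4}L,\qquad\int_0^1e^{-D_\gamma(\zeta',\zeta)/(\eta_k\tau_k)}d\zeta'\le14\eta_kL.$$

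For $z\in\Gamma_k^m$, multiplication over the coordinates gives $H(z,\tau_k)\ge c_0H(z,\eta_k\tau_k)$ with $c_0=(14e^4)^{-m}$. By monotonicity, (19) holds with $\sigma=\eta_k\tau_k$ as soon as $\eta_k\le\varepsilon$.

The set $\Gamma_k$ occupies the proportion $\eta_k$ of every interval of the preceding partition. So the events $\Gamma_k^m$ are independent under Lebesgue measure on $(0,1)^m$. Their probabilities $\eta_k^m$ have an infinite sum. By the Borel–Cantelli lemma, almost every $z$ belongs to infinitely many of them. This proves the required property.

*Second step: the density and the function $\chi$.* Take $F(s)\propto1/\{s\log(e/s)\}$. Then $f\in L^d$ because $d\ge2$, whereas $F$ is not integrable at zero. With $\rho_j=2^{-j}$, we can thus choose $\varepsilon_j\in(0,1)$ such that

$$\rho_j^{d-1}\int_{\varepsilon_j\rho_j}^{\rho_j}F(s)\,ds\ge j,\qquad j\ge1.\tag{20}$$

Put $\beta_0=1$. Given $\beta_{j-1}$, the first step provides a number $\beta_j>0$, a set $E_j\subseteq(0,1)^m$ of measure at least $1/2$, and a measurable function $\sigma_j:E_j\to[\beta_j,\beta_{j-1}/2]$ such that (19) holds on $E_j$ with $\sigma=\sigma_j(z)$ and $\varepsilon=\varepsilon_j$. Let $\chi'$ equal $\beta_j$ at $\rho_j$ for $j\ge0$, and be affine between these points. It is bounded, continuous and strictly increasing.

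*Third step: the dispersions.* For $x=(r,rz)$, put $t_j(x)=\rho_j\sigma_j(z)$ if $r<\rho_j$ and $z\in E_j$. Put $t_j(x)=\rho_j\beta_j$ otherwise.

Consider a target of the first kind, and abbreviate $\rho=\rho_j$, $\sigma=\sigma_j(z)$ and $t=\rho\sigma$. For $s\le\rho$, we have $D_\chi(s,r)\le\beta_j\rho\le t$. For $s\ge2\rho$, we have $D_\chi(s,r)\ge(\beta_{j-1}-\beta_j)(s-2\rho)\ge\sigma(s-2\rho)$. So $e^{-D_\chi(s,r)/t}\le e^{2-s/\rho}$ for all $s$.

Since $H$ is nonincreasing and $J$ is nondecreasing in $\tau$,

$$s^mJ(z,t/s)=t^mH(z,\sigma\rho/s)\le\max(1,s/\rho)^m\,t^mH(z,\sigma).$$

The denominator of (17), with $h=t$, is therefore at most $C\rho\,t^mH(z,\sigma)$. For $\varepsilon_j\rho\le s\le\rho$, (19) gives $s^mJ(z,t/s)\ge c_0t^mH(z,\sigma)$. We conclude that

$$\mathcal K_{t_j}f(x)\ge c\rho^{-1}\int_{\varepsilon_j\rho}^\rho F(s)\,ds.$$

These targets form a set of measure at least $\rho^d/(2d)$. By (20), $\|\mathcal K_{t_j}f\|_1\ge cj$. Finally, $\rho_j\beta_j\le t_j\le\rho_j$. It remains to take $h_n=t_{j(n)}$, with $j(n)\to\infty$ so slowly that $n(\rho_{j(n)}\beta_{j(n)})^d\to\infty$. ■

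## 6. Concluding remarks

For natural exponential types on open convex supports, Theorems 1 and 2 give the exact range of $L^p$ losses in which the mode-dispersion principle always yields an asymptotically unbiased estimator. With a common dispersion, this range contains $p=2$ in every dimension, and it contains no smaller exponent in all dimensions at once. With an arbitrary dispersion parameter, it contains $p=2$ only on the line. Theorem 2 also shows that a kernel which puts no mass outside the support can still have an edge effect: too many kernels may weigh the same corner, and the expected total mass may then diverge.

These are statements about a whole class of types. A particular regular type may behave better, and the dispersions of Theorem 2(ii) are irregular by design. We have not studied rates of convergence, which require assumptions on both $f$ and $\phi$. It would be useful to know the threshold for specific dispersion parameters, such as the entropy or the generalized variance of the kernel, and to decide whether weaker inequalities survive at $p=2d/(d+1)$ and $p=d$.
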